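\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\soft}{\mathop{\rm soft}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}

\title{Limits of Semi-Analytic Resampling on Random Designs\\ with Worst-Case Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resampling averages, such as the selection probabilities of stability selection, are expensive because the estimator must be refitted many times. Replicated vector approximate message passing (rVAMP) avoids the refits and is expected to be asymptotically exact on suitable random designs. In this study, we show that a random design gives no such guarantee if the response may depend on it. We consider LASSO with Poisson resampling and randomized penalties at a fixed level. For an i.i.d.\ Gaussian design, we construct a response for which one coefficient evaluates any prescribed constant-depth threshold network of the resampling counts, up to soft thresholding and vanishing errors. The size of the network may be a small power of the dimension. For a random partial discrete cosine transform, we do the same for polynomials of fixed degree. On both ensembles, there are therefore responses for which no choice of the rVAMP messages gives the correct mean, variance and selection probability together. Moreover, on both ensembles, computing a selection probability to polynomially many digits for every response is \#P-hard under randomized reductions.
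\end{abstract}

\section{Introduction}

Many statistical procedures rely on the distribution of an estimator under resampling of one observed dataset. Stability selection \cite{MB10}, for example, ranks variables by the probability that a resampled LASSO selects them. Monte-Carlo evaluation to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ refits. The rVAMP algorithm of Takahashi and Kabashima \cite{TK19} replaces the refits by one fixed-point iteration. On random rows of a discrete cosine transform (random DCT), they observed exponential convergence and close agreement with Monte-Carlo estimates.

This success raises two questions. The first concerns accuracy. rVAMP describes each coefficient as a soft-thresholded Gaussian field. Is this description correct for every response once the design is sufficiently random? The second concerns cost. Could a refined algorithm converge exponentially fast to the \emph{exact} selection probabilities, at least on random designs?

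In this study, we answer the first question negatively and show that a positive answer to the second would make \#P-complete problems tractable. Both conclusions come from the fact that the response alone can program the resampled LASSO. On an i.i.d.\ Gaussian design, the field acting on one coefficient can be made to approximate any constant-depth threshold network of the resampling counts, of size up to a small power of the dimension (Theorem~\ref{thm:gauss}). This happens although every observation carries a vanishing share of the weighted residual. On a random DCT design, the field can approximate any polynomial of fixed degree and similar size (Theorem~\ref{thm:dct}). Section~\ref{sec:lower} derives the lower bounds.

Our responses are chosen after the design is drawn, and the conclusions concern one coordinate. They do not contradict the experiments of \cite{TK19}, or asymptotic formulas for signals independent of the design.

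\subsection{Related work}

Malzahn and Opper \cite{MO03} introduced the replica approach to resampling averages. Obuchi and Kabashima \cite{OK19} developed it for LASSO with independent features. The rVAMP algorithm \cite{TK19} extended it to correlated features, and \cite{TK20} derived a state evolution for rotation-invariant ensembles. Asymptotic formulas for resampled estimators on Gaussian designs appear in \cite{CVD24,KPD24}. These analyses treat macroscopic quantities, with a signal independent of the design.

Known hard instances for LASSO use specially built designs. Examples are the exponentially long regularization path of \cite{MY12} and the NP-hardness of tuning the penalty in \cite{Sha26}. Gaussian perturbation of the design makes the path polynomially long \cite{LS18,Sha26}. In contrast, the difficulty found here persists when the design is entirely random. We know of no earlier hardness result for resampling averages on random designs.

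Several ingredients are borrowed. The expected projection formula in Section~\ref{sec:proj} and its leave-one-out proof are due to \cite{DLLM20}. We identify LASSO solutions by the primal--dual witness method \cite{Wai09}. Representing a gate by a population goes back to \cite{vN56}, and separation of scales is a known way to run a circuit on a symmetric network \cite{Orp96}. Obtaining a prescribed network by selecting part of a random object resembles the pruning results of \cite{MYSS20}.

\section{Resampling problem}

Fix $\alpha\in(0,1)$ and $\tau>0$, and let $M=\lfloor\alpha N\rfloor$. A dataset consists of a design $A\in\mathbb R^{M\times N}$, with columns $A_i$, and a response $y\in\mathbb R^M$. Let the counts $c_\mu\sim{\rm Poisson}(\tau)$ and the penalties $\lambda_i\sim{\rm Unif}\{1,2\}$ be independent. With $C=\diag(c)$, define
\begin{equation}\label{eq:lasso}
\hat x\in\arg\min_x\Big[\frac12(y-Ax)^\top C(y-Ax)+\sum_i\lambda_i|x_i|\Big],
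\qquad \Pi_i={\rm Prob}_{c,\lambda}[\hat x_i\ne0].
\end{equation}
Ties may be broken in any way. For $\tau=1/2$, this is the resampling scheme of \cite{TK19} with the penalty level scaled to one. We keep this level fixed and do not preprocess the data. We study two ensembles.
\begin{itemize}
\item \emph{Gaussian:} the entries of $A$ are independent $\mathcal N(0,1/M)$ variables.
\item \emph{Random DCT:} $A$ is $\sqrt{N/M}$ times a uniformly chosen set of $M$ rows of the orthogonal matrix $F$. Here $F_{0i}=N^{-1/2}$ and $F_{ki}=\sqrt{2/N}\cos k\varphi_i$ for $1\le k<N$, with $\varphi_i=\pi(i-\frac12)/N$.
\end{itemize}

Write $\soft(h;\lambda)=\sgn(h)(|h|-\lambda)_+$. Let $f$ be a real function of $n$ nonnegative integers. We say that $(A,y)$ \emph{realizes $f$ at level $s$} if there are distinct rows $\mu_1,\dots,\mu_n$ such that, with probability at least $1-e^{-s}$ over $(c,\lambda)$, the minimizer is unique and
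\begin{equation}\label{eq:realize}
\hat x_1=q^{-1}\soft\big(f(c_{\mu_1},\dots,c_{\mu_n})+\epsilon;\lambda_1\big),
\qquad |\epsilon|\le1/s,\quad|q-\tau|\le1/s .
\end{equation}
Both $\epsilon$ and $q$ may depend on $(c,\lambda)$.

Throughout, $s=\lceil N^\kappa\rceil$ for a small constant $\kappa>0$, and $N$ is sufficiently large. The notation $\tO(t)$ means $t$ times a factor bounded by a fixed power of $s$. Unmarked norms are Euclidean or operator norms. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\omega(s)}$. Polynomially many such events may be intersected, since all our bounds are uniform. In particular, $\max_\mu c_\mu\le s$ w.o.p. By Markov's inequality, a statement that holds w.o.p.\ jointly in $(A,y,c,\lambda)$ has conditional probability at least $1-e^{-s}$, except for datasets of total probability at most $e^{-s}$. We therefore prove only joint statements.

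Besides the Hoeffding and Bernstein inequalities, we use the following bounds \cite{Ver18}.
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
\item (Hanson--Wright.) A quadratic form with matrix $H$ in independent, centered, uniformly bounded variables deviates from its mean by more than $t\|H\|_F$ with probability at most $2e^{-\Omega(t)}$, for $t\ge1$.
\item (Matrix Bernstein.) If $Y_k$ are independent centered symmetric $L\times L$ matrices with $\|Y_k\|\le b$ and $\|\sum\E Y_k^2\|\le v$, then ${\rm Prob}[\|\sum Y_k\|>t]\le2L\exp(-t^2/(2v+2bt/3))$.
\end{itemize}

\section{Random projection for resampling problem}\label{sec:proj}

In this section, we describe the effect of a set of features that is always selected. Eliminating their coefficients projects the residual onto a random subspace. The projection depends on the covariance of these features, and this will let us transmit signals.

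Here and in Section~\ref{sec:gauss}, the power of $s$ in $\tO$ is an absolute constant. Put
\[
K=\lceil Ms^{-r}\rceil,\qquad p=K/M .
\]
We fix the integer $r\ge2$ so large that every term $\tO(\sqrt p)$ below is at most $1/(2s)$. The constant $\kappa$ is chosen afterwards, and is at most $1/(50r)$.

\begin{lemma}\label{lem:proj}
Let $\Omega\succeq0$ be a deterministic $M\times M$ matrix with $\|\Omega\|\le s$ and $|\tr\Omega/M-\tau|\le p$. Let $X$ have $K$ independent $\mathcal N(0,\Omega/M)$ columns, and let $P$ be the projection onto their orthogonal complement. There is a deterministic $\theta=(p/\tau)(1+\tO(p))$ such that, for fixed unit vectors $v,v'$ and fixed $b\in[-2,2]^K$, w.o.p.
\begin{gather}
\tfrac\tau2I\preceq X^\top X\preceq2\tau I,\label{eq:P1}\\
v^\top X(X^\top X)^{-1}b=\tO(\sqrt p),\qquad\|(X^\top X)^{-1}b\|_\infty=\tO(1),\label{eq:P2}\\
v^\top Pv'=v^\top(I+\theta\Omega)^{-1}v'+\tO(M^{-1/2}).\label{eq:P3}
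\end{gather}
\end{lemma}

\begin{proof}
For a fixed unit vector $\beta$, Bernstein's inequality gives $|\|X\beta\|^2-\tau|\le\tau/4$ with failure probability $e^{-\Omega(M/s)}$. A union bound over a $1/4$-net of size $9^K$ proves \eqref{eq:P1}.

Multiplying the columns of $X$ by independent random signs preserves its law. It turns the quantities in \eqref{eq:P2}, up to an overall sign, into sums with independent signs. Their coefficient vectors have norms at most $2\|(X^\top X)^{-1}X^\top v\|$ and $2\|(X^\top X)^{-1}\|$. The entries of $X^\top v$ are $\tO(M^{-1/2})$ w.o.p., so \eqref{eq:P1} and Hoeffding's inequality give \eqref{eq:P2}.

We next show that $P$ concentrates. If $X$ and $X'$ satisfy \eqref{eq:P1}, then $P'(I-P)=P'(X-X')(X^\top X)^{-1}X^\top$. This identity and its symmetric counterpart give $\|P-P'\|_F=O(\|X-X'\|_F)$. Write $X=\Omega^{1/2}Z/\sqrt M$ with $Z$ standard Gaussian. On the event \eqref{eq:P1}, the bounded functions $v^\top Pv'$ and $\tr(\Omega P)/M$ are $\tO(M^{-1/2})$-Lipschitz in $Z$. Applying Gaussian concentration to bounded Lipschitz extensions shows that both lie within $\tO(M^{-1/2})$ of their means w.o.p.

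It remains to compute $\E P$, as in \cite{DLLM20}. Let $\xi_i$ be the columns of $X$, and let $P_i$ project onto the complement of all columns other than $\xi_i$. With $D_i=\xi_i^\top P_i\xi_i$,
\begin{equation}\label{eq:loo}
I-P=\sum_i\xi_i\xi_i^\top P_i/D_i,\qquad P_i-P=P_i\xi_i\xi_i^\top P_i/D_i .
\end{equation}
Put $D=\E\tr(\Omega P)/M$, which is $\tau+\tO(p)$ because $I-P$ has rank $K$. Since $\xi_i$ is independent of $P_i$, w.o.p.\ $D_i=D+\tO(M^{-1/2})$, and the linear forms $v^\top\xi_i$, $v^\top\Omega P_i\xi_i$ and $\xi_i^\top P_iv'$ are $\tO(M^{-1/2})$. Thus, w.o.p.,
\[
v^\top(I-P)v'=D^{-1}\sum_iv^\top\xi_i\xi_i^\top P_iv'+\tO(M^{-1/2}),\qquad
v^\top\Omega(P_i-P)v'=\tO(M^{-1}).
\]
All terms have polynomially bounded second moments, so we may take expectations. Using $\E[\xi_i\xi_i^\top P_i]=\Omega\,\E P_i/M$ and setting $\theta=p/D$, we get
\[
v^\top\big(I-(I+\theta\Omega)\E P\big)v'=\tO(M^{-1/2})
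\]
uniformly in $v,v'$. Since $\|(I+\theta\Omega)^{-1}\|\le1$, this proves \eqref{eq:P3}.
\end{proof}

\section{Network embedding in Gaussian designs}\label{sec:gauss}

In this section, we construct a response that makes the resampled LASSO evaluate a network. We select columns of $A$ whose covariance contains the weights of the network. We then give them large true coefficients, so that they act as relays between the gates.

\subsection{Problem setup}

A \emph{threshold network of depth $d$} has $n$ inputs at level $0$, gates at levels $1,\dots,d$, and one output at level $d+1$. We write $\ell(g)$ for the level of a unit $g$. Input $k$ has value $a_k=c_k$. Every other unit receives the field
\[
h_g=b_g+\sum_{k:\,\ell(k)<\ell(g)}W_{gk}a_k .
\]
A gate has value $a_g=\frac32\sgn h_g$, and we require $|h_g|\ge3$ for all nonnegative integer inputs. The function $f$ computed by the network is the field of the output. The network has \emph{size at most $s$} if it has at most $s$ units and all $|W_{gk}|,|b_g|\le s$.

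This convention includes ordinary threshold circuits with polynomially bounded integer weights. A gate $1[t\ge0]$ with integer-valued $t$ is represented by $h_g=6t+3$, and its Boolean value is $a_g/3+1/2$.

\begin{theorem}\label{thm:gauss}
For every $d\ge1$ and $\eta\in(0,1)$, there is $\kappa>0$ such that the following holds for large $N$. Let $f$ be computed by a threshold network of depth $d$ and size at most $s=\lceil N^\kappa\rceil$, and let $A$ be Gaussian. With probability at least $1-e^{-s}$, Algorithm~\ref{alg} returns a response $y=Ax_0+w$ such that:
\begin{enumerate}
\item $(A,y)$ realizes $f$ at level $s$;
\item $x_0$ and $w$ have at most $N/s$ and $s$ nonzero entries, respectively, each of magnitude at most $N^\eta$;
\item with probability at least $1-e^{-s}$ over $(c,\lambda)$, the weighted residual $u=C(y-A\hat x)$ satisfies $\|u\|_\infty^2\le N^{-1+\eta}\|u\|^2$.
\end{enumerate}
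\end{theorem}

The rest of this section proves the theorem.

\subsection{Construction}

Put $\Lambda=s^{r+4}$ and $\rho_g=\Lambda^{d+1-\ell(g)}$, and choose $\kappa$ so small that
\begin{equation}\label{eq:kappa}
\Lambda^{d+3}\le N^{\eta/50}.
\end{equation}
Input $k$ is represented by row $k$. Every other unit $g$ is represented by a fixed block $J_g$ of $\rho_g^2$ columns. The blocks are disjoint, their union is $J$, and the output block is $\{1\}$. Define
\[
B=[e_1,\dots,e_n,A_J],
\]
where $e_k$ are coordinate vectors of $\mathbb R^M$. This matrix has $m\le s\Lambda^{2d}\le N^{1/25}$ columns. Let $\chi_g\in\mathbb R^m$ be the indicator of the columns of $B$ that represent $g$, normalized to length one.

Define a symmetric matrix $\gamma$, indexed by the units, by
\[
\gamma_{gg}=s^{-2},\qquad\gamma_{gk}=\gamma_{kg}=\frac{W_{gk}\rho_g}{p\rho_k}\quad\text{if }\ell(k)<\ell(g),
\]
with all other entries zero. Its off-diagonal entries have magnitude at most $s/(p\Lambda)\le s^{-3}$. By diagonal dominance,
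\[
\Gamma=\sum_{g,k}\gamma_{gk}\chi_g\chi_k^\top\succeq0,\qquad\tr\Gamma\le1/s .
\]

\begin{algorithm}[h]
\caption{Network embedding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE design $A$ and threshold network $(W,b)$.
\STATE If $\|B\|^2>2$, return $y=0$. Otherwise set $\Sigma=I-B\Gamma B^\top$.
\STATE Accept each $i\notin J$ independently with probability $\frac12\exp\big(-\frac M2A_i^\top(\Sigma^{-1}-I)A_i\big)$.
\STATE Let $S$ be the first $K$ accepted indices. If there are fewer than $K$, return $y=0$.
\STATE Set $x_{0,i}=\Lambda^{d+2}$ on $S$, $x_{0,i}=b_g/\tau$ on $J_g$, and $x_{0,i}=0$ elsewhere.
\STATE Return $y=Ax_0+w$, where $w=\Lambda^{d+1}(e_1+\dots+e_n)$.
\end{algorithmic}
\end{algorithm}

The following properties of $(A_J,c,\lambda)$ hold w.o.p. All counts are at most $s$, and their average is $\tau+\tO(M^{-1/2})$. All entries of $A_J$ are $\tO(M^{-1/2})$. For $j,j'\in J$ and $0\le k\le s$,
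\begin{equation}\label{eq:levels}
\sum_{\mu:\,c_\mu=k}\big(A_{\mu j}A_{\mu j'}-\delta_{jj'}/M\big)=\tO(M^{-1/2}).
\end{equation}
Finally, the average of $\lambda_j$ over the block of each gate is within $s/\Lambda\le p$ of $3/2$. We condition on values of $(A_J,c,\lambda)$ with these properties.

They imply $\|B\|^2\le2$, so $\Sigma\preceq I$ and $\det\Sigma\ge1-2/s$. A column is therefore accepted with probability $\frac12\sqrt{\det\Sigma}\in[\frac14,\frac12]$, and w.o.p.\ at least $K$ columns are accepted. We also condition on the acceptance decisions. The columns outside $J$ remain independent. Each has density at most twice the $\mathcal N(0,I/M)$ density, and those in $S$ have exactly the law $\mathcal N(0,\Sigma/M)$. Part 2 of the theorem follows from \eqref{eq:kappa}.

\subsection{Reduced system}

Apply Lemma~\ref{lem:proj} to $X=C^{1/2}A_S$ and $\Omega=C^{1/2}\Sigma C^{1/2}$. Define
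\[
R=C^{1/2}PC^{1/2},\qquad G=B^\top RB,\qquad\tilde C=C(I+\theta C)^{-1},\qquad q=\tr\tilde C/M .
\]
Then $\|G\|\le2s$, $q=\tau+\tO(p)$ and $q\theta=p(1+\tO(p))$.

The matrix $\bar R=C^{1/2}(I+\theta\Omega)^{-1}C^{1/2}$ satisfies $(I+\theta C\Sigma)\bar R=C$, that is,
\[
\bar R=\tilde C+\theta\tilde CB\Gamma B^\top\bar R .
\]
By \eqref{eq:P3}, the entries of $G-B^\top\bar RB$ are $\tO(M^{-1/2})$. By \eqref{eq:levels} and the bound on the entries of $A_J$, so are those of $B^\top\tilde CB-\Delta$, where
\[
\Delta=\diag(\tilde C_{11},\dots,\tilde C_{nn},q,\dots,q).
\]
The latter estimate holds simultaneously for all $\theta\ge0$, so the dependence of $\theta$ on $A_J$ is harmless. Since $m\le N^{1/25}$, we obtain
\begin{equation}\label{eq:reduced}
\|G-\Delta(I+\theta\Gamma G)\|\le M^{-1/3}.
\end{equation}
In particular, $\|G_{JJ}-qI\|=\tO(p)$. The matrix $G_{JJ}$ is the Schur complement of $X^\top X$ in $A_{S\cup J}^\top CA_{S\cup J}$, so the latter is positive definite.

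We now define a candidate solution. For a gate $g$ and $j\in J_g$, let $\sigma_j=\sgn h_g$, where the network is evaluated at $(c_1,\dots,c_n)$. Let $x$ be the unique minimizer of
\begin{equation}\label{eq:witness}
\frac12(y-Ax)^\top C(y-Ax)+\sum_{i\in S}\lambda_ix_i+\sum_{j\in J\setminus\{1\}}\lambda_j\sigma_jx_j+\lambda_1|x_1|
\end{equation}
among vectors supported on $S\cup J$. Put $u=C(y-Ax)$ and $z=B^\top u$. Stationarity gives
\[
A_S^\top u=\lambda_S,\qquad z_j=\lambda_j\sigma_j\quad(j\in J\setminus\{1\}),\qquad z_{\rm out}:=A_1^\top u\in\lambda_1\partial|x_1| .
\]
Let $\beta\in\mathbb R^m$ have entries $\Lambda^{d+1}$ on the inputs and $x_{0,j}-x_j$ on $J$. Then $y-Ax=B\beta+A_S(x_0-x)_S$, and the first stationarity condition yields
\begin{equation}\label{eq:relay}
(x_0-x)_S=(X^\top X)^{-1}(\lambda_S-X^\top C^{1/2}B\beta),\qquad
u=RB\beta+C^{1/2}X(X^\top X)^{-1}\lambda_S .
\end{equation}
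Put $\zeta=G\beta$. By \eqref{eq:P2}, $\|z-\zeta\|_\infty=\tO(\sqrt p)$, and hence $\|\zeta_J\|_\infty\le3$. Solving the equations $\zeta_J=(G\beta)_J$ for $\beta_J$ shows that $\|\beta\|=\tO(\Lambda^{d+1})$. The same bound then holds for $\|\zeta\|$. By \eqref{eq:kappa} and \eqref{eq:reduced},
\begin{equation}\label{eq:ports}
\|\zeta-\Delta(\beta+\theta\Gamma\zeta)\|\le M^{-1/4}\le p .
\end{equation}

\subsection{Optimality of the candidate}

We first check that each input or gate $k$ transmits its value:
\begin{equation}\label{eq:values}
\chi_k^\top\zeta/\rho_k=a_k+\tO(\sqrt p).
\end{equation}
For an input, \eqref{eq:ports} gives $\zeta_k=\Lambda^{d+1}(c_k+\tO(p))$, because $\|\Gamma\zeta\|=\tO(\Lambda^{d+1})$ and $\theta=O(p)$. For a gate, the left side of \eqref{eq:values} is the average of $\zeta_j=\lambda_j\sigma_j+\tO(\sqrt p)$ over $J_k$, which is $\frac32\sgn h_k+\tO(\sqrt p)$. For all non-input units, including the output, we also have $|\chi_k^\top\zeta|/\rho_k\le3$.

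Now let $j\in J_g$. By the definition of $\Gamma$,
\[
p(\Gamma\zeta)_j=\sum_kp\gamma_{gk}\frac{\rho_k}{\rho_g}\cdot\frac{\chi_k^\top\zeta}{\rho_k}
=\sum_{k:\,\ell(k)<\ell(g)}W_{gk}a_k+\tO(\sqrt p).
\]
Here the terms with $\ell(k)\ge\ell(g)$ contribute at most $3p\sum_k|\gamma_{gk}|\le p$, since $\rho_k\le\rho_g$. Substituting in \eqref{eq:ports} and using $x_{0,j}=b_g/\tau$, we find
\begin{equation}\label{eq:gate}
qx_j+A_j^\top u=h_g+\tO(\sqrt p)\qquad(j\in J_g).
\end{equation}

We can now verify the optimality conditions of \eqref{eq:lasso}.
\begin{itemize}
\item For a gate, $|h_g|\ge3$ and $|A_j^\top u|\le2$. Thus \eqref{eq:gate} gives $q\sigma_jx_j\ge1/2$.
\item On $S$, equations \eqref{eq:P1}, \eqref{eq:P2} and \eqref{eq:relay} give $\|(x_0-x)_S\|_\infty=\tO(\Lambda^{d+1})$. Thus $x_i\ge\Lambda^{d+2}/2$.
\item For $i\notin S\cup J$, the column $A_i$ is conditionally independent of $u$, and $\|u\|=\tO(\sqrt K)$ by \eqref{eq:relay}. The density bound on $A_i$ gives $A_i^\top u=\tO(\sqrt p)$ w.o.p., so $|A_i^\top u|\le1/2$.
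\end{itemize}
Hence $x$ solves \eqref{eq:lasso}. All solutions have the same weighted residual, so the last inequality forces them to be supported on $S\cup J$. The objective is strictly convex there, and the solution is unique.

For the output, \eqref{eq:gate} reads $qx_1+z_{\rm out}=f(c_1,\dots,c_n)+\epsilon$ with $|\epsilon|\le1/(2s)$. Since $z_{\rm out}\in\lambda_1\partial|x_1|$, this is \eqref{eq:realize}, and part 1 follows.

Finally, \eqref{eq:P2} and \eqref{eq:relay} give $\|u\|_\infty=\tO(\Lambda^{d+1})$. On the other hand, $\sqrt K\le\|A_S^\top u\|\le\|A\|\,\|u\|$, and $\|A\|=O(1)$ w.o.p. Part 3 follows from \eqref{eq:kappa}. \qed

\section{Polynomial embedding in random DCT designs}\label{sec:dct}

In this section, we treat the ensemble used in the synthetic experiment of \cite{TK19}. We use one hidden layer and no relays. The price is that the noise on the input rows is much larger.

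\begin{theorem}\label{thm:dct}
For every $d\ge1$, there is $\kappa>0$ such that the following holds for large $N$. Let $f$ be a polynomial of degree at most $d$ in $n\le s=\lceil N^\kappa\rceil$ variables, with coefficients of magnitude at most $s$. Given a random DCT design $A$, a randomized polynomial-time procedure returns $y=Ax_0+w$ such that, with probability at least $1-e^{-s}$, the dataset $(A,y)$ realizes $f$ at level $s$. The signal $x_0$ has at most $N^{2/3}$ nonzero entries, and $w$ has at most $n$, each equal to $s^{-4}\sqrt{M/2}$.
\end{theorem}

In this section, the power of $s$ in $\tO$ may depend on $d$. We choose $\kappa$ so small that every term $\tO(N^{-1/4})$ is at most $s^{-2}$, and that the set $T$ below has fewer than $N^{2/3}-1$ elements.

\subsection{Construction}

Put $\bar\alpha=M/N$. We may select the rows by independent Bernoulli$(\bar\alpha)$ indicators $I_k$. Indeed, exactly $M$ rows are then selected with probability at least $1/(N+1)$, and conditioning on this event preserves overwhelming probability. Give every frequency $k$ a count $c_k$, and define the centered variables
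\[
\omega_k=I_kc_k/\bar\alpha-\tau,\qquad\omega_k'=I_k/\bar\alpha-1 .
\]
Then $A^\top CA=\tau I+E$, where $E=F^\top\diag(\omega)F$.

Let $k_*=s^{2d+1}$. Among the selected frequencies in $[1,k_*]$, greedily choose $\mathbf k=(k_1,\dots,k_n)$ such that
\begin{equation}\label{eq:dissoc}
\mathbf m\cdot\mathbf k\ne0\quad\text{for all }\mathbf m\in\mathbb Z^n\text{ with }0<\|\mathbf m\|_1\le2d .
\end{equation}
Each step excludes at most $2d(2n+1)^{2d}$ values, while w.o.p.\ at least $\alpha k_*/2$ are available. These rows are the inputs, and we write $\mathbf c=(c_{k_1},\dots,c_{k_n})$. With $\delta=s^{-4}$, set $w=\delta\sqrt{M/2}$ on these rows and $w=0$ elsewhere. Then
\[
t_j:=(A^\top Cw)_j=t(\varphi_j),\qquad t(\varphi)=\delta\sum_{\mu=1}^nc_{k_\mu}\cos k_\mu\varphi ,
\]
and $|t(\varphi)|\le s^{-2}$ w.o.p.

Write $f(\mathbf c)=\sum_{\mathbf m}f_{\mathbf m}\mathbf c^{\mathbf m}$ in multi-index notation, and define
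\[
Q_\varphi(t)=\sum_{1\le|\mathbf m|\le d}f_{\mathbf m}\frac{\mathbf m!}{|\mathbf m|!}\Big(\frac{2t}\delta\Big)^{|\mathbf m|}\cos\big((\mathbf m\cdot\mathbf k)\varphi\big).
\]
By \eqref{eq:dissoc}, the Fourier coefficient of $(2t(\varphi)/\delta)^{|\mathbf m|}$ at frequency $\mathbf m\cdot\mathbf k$ is $\mathbf c^{\mathbf m}|\mathbf m|!/\mathbf m!$. Therefore
\begin{equation}\label{eq:ridge}
\frac1\pi\int_0^\pi Q_\varphi(t(\varphi))\,d\varphi=f(\mathbf c)-f(0).
\end{equation}

The hidden layer $T\subset\{2,\dots,N\}$ consists of the multiples of $\lceil\sqrt Ns^{-r'}\rceil$, so that $L=|T|\asymp s^{r'}\sqrt N$. Fix a piecewise polynomial $C^2$ function $\phi$ supported in $[-\frac12,\frac12]$ and equal to one on $[-\frac14,\frac14]$. For $i\in T$, put
\[
\psi_i(t)=\frac{\bar\alpha\sqrt N}{(1-\bar\alpha)L}\,\phi(t)Q_{\varphi_i}(t),\qquad
g_i=\sqrt N\sum_{k>k_*}\omega_k'F_{k1}F_{ki}.
\]
We choose $r'=r'(d)$ so large that $\|\psi_i\|_\infty,\|\psi_i''\|_\infty\le1/(2s)$. By Hoeffding's inequality, $|g_i|\le s$ w.o.p. We may thus draw independent biases $b_i$ from the probability densities
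\begin{equation}\label{eq:density}
1-2g_i\psi_i''(1-b),\qquad\tfrac12\le b\le\tfrac32 .
\end{equation}
Set $x_{0,i}=b_i/\tau$ on $T$, $x_{0,1}=f(0)/\tau$, and $x_{0,i}=0$ elsewhere. If any step is impossible, return $y=0$.

\subsection{Couplings}

We condition on $(I_k,c_k)_{k\le k_*}$, with counts at most $s$ and a successful greedy choice. This fixes every $t_j$ and $\psi_i$. Let $T'=T\cup\{1\}$.

\begin{lemma}\label{lem:dct}
W.o.p., $\max_{i,j}|E_{ji}|=\tO(N^{-1/2})$ and $\|E_{T'T'}\|=\tO(N^{-1/4})$. For fixed $v\in[-2,2]^T$ and every $j\notin T$, w.o.p.
\begin{align}
\sum_{i\in T}E_{ji}v_i&=\tO(N^{-1/4}),\label{eq:lin}\\
\sum_{i\in T}E_{ji}g_iv_i&=1[j=1]\,\frac{\tau(1-\bar\alpha)}{\bar\alpha\sqrt N}\sum_{i\in T}v_i+\tO(N^{-1/4}).\label{eq:bilin}
\end{align}
\end{lemma}

\begin{proof}
The frequencies $k\le k_*$ contribute $\tO(1/N)$ to each entry of $E$, which is negligible in every assertion. We discard them, and extend $v$ by zero outside $T$.

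The entry bound and \eqref{eq:lin} follow from Bernstein's inequality, since the coefficient vectors of these linear forms in $\omega$ have norms at most $\sqrt{2/N}$ and $\sqrt{2/N}\|v\|$. For the operator norm, truncate the counts at $s$. This changes nothing w.o.p.\ and shifts the means by $e^{-\omega(s)}$. Each row of $F$, restricted to $T'$, has squared norm $O(L/N)$, and the columns are orthonormal. Both parameters in the matrix Bernstein inequality are therefore $\tO(L/N)$, which gives the bound.

The left side of \eqref{eq:bilin} is $\omega^\top H\omega'$, where
\[
H_{kl}=\sqrt NF_{kj}F_{l1}\big(F\diag(v)F^\top\big)_{kl}\quad(k,l>k_*),\qquad\|H\|_F\le2\|v\|/\sqrt N=\tO(N^{-1/4}).
\]
Split $\omega_k=\tau\omega_k'+I_k(c_k-\tau)/\bar\alpha$. Hoeffding's inequality, applied to each row, gives $\|H\omega'\|=\tO(\|H\|_F)$. Conditionally on the indicators, Bernstein's inequality then bounds the contribution of the second part by $\tO(\|H\|_F)$. By Hanson--Wright, the first part contributes $\tau(1-\bar\alpha)\bar\alpha^{-1}\tr H+\tO(\|H\|_F)$.

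Since $F_{ki}^2=(1+\cos2k\varphi_i)/N$,
\[
\tr H=N^{-1/2}\sum_{k>k_*}F_{kj}F_{k1}\Big(\sum_iv_i+\sum_iv_i\cos2k\varphi_i\Big).
\]
Orthogonality gives $\sum_{k>k_*}F_{kj}F_{k1}=1[j=1]+\tO(1/N)$. The angles $2\varphi_i$ are equally spaced on the circle, so Parseval's identity gives $\sum_k(\sum_iv_i\cos2k\varphi_i)^2\le N\|v\|^2$. By Cauchy--Schwarz, the cosine terms contribute at most $2\|v\|/\sqrt N$. This proves \eqref{eq:bilin}.
\end{proof}

\subsection{Solution of the resampled problem}

The optimality conditions of \eqref{eq:lasso} are equivalent to
\begin{equation}\label{eq:fixed}
\tau x_j=\soft\big(\tau x_{0,j}+t_j+(E(x_0-x))_j;\lambda_j\big),\qquad j=1,\dots,N .
\end{equation}
By Lemma~\ref{lem:dct}, the equations with $j\in T'$ define a contraction on the vectors supported on $T'$. Let $x$ be its fixed point. Let $\tilde x$ be supported on $T'$ with $\tau\tilde x_j=\soft(\tau x_{0,j}+t_j;\lambda_j)$. Then $\|x_0-\tilde x\|_\infty\le3/\tau$, and
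\[
\|x-\tilde x\|\le\tau^{-1}\|E_{T'T'}\|\big(\|x_0-\tilde x\|+\|x-\tilde x\|\big).
\]
Hence $\|x-\tilde x\|=\tO(1)$. The entry bound on $E$ now gives, for $j\notin T$,
\begin{equation}\label{eq:field}
(E(x_0-x))_j=\frac1\tau\sum_{i\in T}E_{ji}\big(b_i-\soft(b_i+t_i;\lambda_i)\big)+\tO(N^{-1/4}).
\end{equation}

Given $A$ and $c$, the factors in parentheses are independent and bounded. By Hoeffding's inequality, replacing them by their means costs $\tO(N^{-1/4})$ w.o.p. Their average over $\lambda_i$ is $b_i-\frac12(b_i+t_i-1)_+$. The function $\psi_i''$ integrates to zero against affine functions, and $\int\psi_i''(v)(t-v)_+dv=\psi_i(t)$. Averaging over \eqref{eq:density} therefore gives
\[
\E\big[b_i-\soft(b_i+t_i;\lambda_i)\big]=\int_{1/2}^{3/2}\Big(b-\frac12(b+t_i-1)_+\Big)db+g_i\psi_i(t_i).
\]
Apply \eqref{eq:lin} to the first term and \eqref{eq:bilin} to the second. Then \eqref{eq:field} becomes
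\[
(E(x_0-x))_j=1[j=1]\,\frac1L\sum_{i\in T}Q_{\varphi_i}(t(\varphi_i))+\tO(N^{-1/4}).
\]
The average is a Riemann sum for \eqref{eq:ridge}. The integrand and its derivative are $\tO(1)$, so the average equals $f(\mathbf c)-f(0)+\tO(1/L)$.

For $j\notin T'$, the argument of $\soft$ in \eqref{eq:fixed} thus has magnitude at most $2s^{-2}$. The remaining optimality conditions hold strictly. Since $\tau I+E_{T'T'}\succ0$, the vector $x$ is the unique solution. For $j=1$, the argument is within $2s^{-2}$ of $f(\mathbf c)$. This is \eqref{eq:realize} with $q=\tau$, and Theorem~\ref{thm:dct} follows. \qed

\section{Lower bounds for stability selection}\label{sec:lower}

The polynomials of Theorem~\ref{thm:dct} can also be realized on Gaussian designs, after decreasing $\kappa$. To see this, substitute $c_\mu=\sum_{k=1}^s1[c_\mu\ge k]$, which holds w.o.p., and expand. The result is a threshold network of depth two and size $s^{O(d)}$, so Theorem~\ref{thm:gauss} applies with a polynomially larger size parameter.

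\subsection{Approximation accuracy}

\begin{corollary}\label{cor:law}
Let $\nu$ be a law on $\mathbb R$ with finite second moment and no atoms at $\pm1,\pm2$. For either ensemble, there are design-dependent responses for which the resampling law of $\hat x_1$ converges weakly, in probability, to that of
\[
\tau^{-1}\soft(h;\lambda_1),\qquad h\sim\nu\text{ independent of }\lambda_1 .
\]
The mean, variance and selection probability converge to those of the limit.
\end{corollary}

\begin{proof}
The law $\nu$ is that of a square-integrable function of a standard Gaussian variable, and polynomials are dense in the corresponding $L^2$ space. The variables $(n\tau)^{-1/2}\sum_{\mu\le n}(c_\mu-\tau)$ converge to a standard Gaussian together with all moments. Hence there are polynomials $f_k$ of finitely many counts whose laws and second moments converge to those of $\nu$.

Realize $f_k$, letting $k$ grow sufficiently slowly with $N$. Then \eqref{eq:realize} gives convergence in law. It also gives convergence of $\Pi_1$, because $\nu$ has no atoms at the thresholds. Comparing with $x=0$ in \eqref{eq:lasso} gives $|\hat x_1|\le y^\top Cy/2$, and $\|y\|$ is polynomially bounded w.o.p. The exceptional event of probability $e^{-s}$ therefore contributes $o(1)$ to the first two moments.
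\end{proof}

At every iteration, the factorized density of rVAMP describes $\hat x_1$ by a variable of the form
\begin{equation}\label{eq:family}
V=\hat Q^{-1}\soft(h;\lambda_1),\qquad h\sim\mathcal N(\bar h,\hat\chi),\quad\hat Q>0,\quad\hat\chi\ge0,
\end{equation}
with $h$ independent of $\lambda_1$. The same is true of the algorithm of \cite{OK19}. The next result concerns the three statistics compared in \cite{TK19}. It holds however the parameters are computed.

\begin{corollary}\label{cor:rvamp}
For either ensemble, there are $\varepsilon_0>0$ and design-dependent responses such that the following holds with probability tending to one. For every choice of $(\bar h,\hat\chi,\hat Q)$, at least one of $\E V$, ${\rm Var}\,V$ and ${\rm Prob}[V\ne0]$ differs from its true resampling value by at least $\varepsilon_0$.
\end{corollary}

\begin{proof}
Consider the pair $\big({\rm Prob}[V\ne0],(\E V)^2/\E V^2\big)$. We claim that $(\frac34,\frac34)$ is not in the closure of the pairs attained by \eqref{eq:family}.

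Suppose that a sequence of pairs tends to this point. By scaling and symmetry, we may take $\hat Q=1$ and $a=\E[V\mid V\ne0]>0$. The ratio of the two entries is $a^2/\E[V^2\mid V\ne0]$ and tends to one. Thus $V/a\to1$ in probability, conditionally on $V\ne0$. Also, ${\rm Prob}[|h|>2]\ge2\,{\rm Prob}[V\ne0]-1\to\frac12$. Considering the event $\lambda_1=2$, we see that $h=2+a+o(a)$ with probability at least $\frac12-o(1)$. Since $h$ is Gaussian, this forces $\sqrt{\hat\chi}=o(a)$ and $\bar h=2+a+o(a)$. Then ${\rm Prob}[V\ne0]\to1$, a contradiction.

Apply Corollary~\ref{cor:law} to the law with mass $\frac14$ at $0$ and mass $\frac34$ at $h_*>2$. The limiting pair is
\[
\Big(\frac34,\ \frac34\cdot\frac{(h_*-3/2)^2}{(h_*-3/2)^2+1/4}\Big),
\]
which lies outside the closure for a large fixed $h_*$. Near the limit, the pair is a continuous function of the three statistics. The result follows.
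\end{proof}

\subsection{Computational cost}

For statements about running time, the entries of $A$ and of our responses are rounded to multiples of $2^{-N}$. Both embeddings survive this rounding. In each proof, the restricted problem has a polynomially bounded solution and inverse Hessian. The inequalities that we verified, including those in \eqref{eq:realize}, have slack at least $1/(2s)$. Both constructions can be simulated to this precision in randomized polynomial time, with exponentially small failure probability.

We say that an algorithm \emph{works on an ensemble} if, for large $N$, there is a set of designs of probability at least $0.9$ on which it succeeds with probability at least $0.9$ for every rational response. The algorithm may be randomized and may refit the estimator.

\begin{corollary}\label{cor:sharp}
Suppose that an algorithm works on either of the two ensembles and computes $\Pi_1$ to additive accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Then every \#P function can be computed in randomized polynomial time.
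\end{corollary}

\begin{proof}
Let $\Phi$ be a 3-CNF formula in variables $v_1,\dots,v_n$. Assign a count to each literal, and put
\[
f(c)=3\sum_{k=1}^n(c_{v_k}+c_{\neg v_k}-1)^2+3\sum_{\text{clauses}}\ \prod_{l\in\text{clause}}c_{\neg l}.
\]
On nonnegative integers, $f$ vanishes exactly at the indicator vectors of satisfying assignments, and is at least $3$ elsewhere. Each such vector has probability $(\tau e^{-2\tau})^n$. Draw a design with $N$ a sufficiently large polynomial in the length of $\Phi$, so that $f$ can be realized at a level $s\ge n^2$. By \eqref{eq:realize},
\[
\big|1-\Pi_1-(\tau e^{-2\tau})^n\,\#\Phi\big|\le e^{-s},
\]
where $\#\Phi$ is the number of satisfying assignments. For large $n$, accuracy $\varepsilon=(\tau e^{-2\tau})^n/4$ determines $\#\Phi$, with success probability $0.81-o(1)$. Computing $\#\Phi$ is \#P-complete \cite{Val79}.
\end{proof}

On Gaussian designs, the network embedding gives two further consequences.

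\begin{corollary}\label{cor:circuit}
Consider algorithms that work on the Gaussian ensemble.
\begin{enumerate}
\item If $\Pi_1$ can be approximated within a factor of two in polynomial time, then ${\rm NP}\subseteq{\rm BPP}$.
\item Suppose that $\Pi_1$ can be computed to additive accuracy $\varepsilon$ in time $\varepsilon^{-a}$ times a polynomial in the input length. Then the acceptance probability of any fixed-depth threshold circuit with polynomially bounded integer weights can be estimated to accuracy $\varepsilon$ in randomized time $\varepsilon^{-a}\,{\rm poly}(\text{size},\log(1/\varepsilon))$.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, realize $f=3$ if the bits $1[c_\mu\ge1]$ satisfy a given CNF formula, and $f=0$ otherwise. Take $s\ge n^2$. If the formula is unsatisfiable, then $\Pi_1\le e^{-s}$. Otherwise, $\Pi_1\ge\min(e^{-\tau},1-e^{-\tau})^n-e^{-s}$.

For part 2, we produce nearly fair input bits. Let $Y$ be a sum of $b$ counts, and let $k_0=\lceil10\tau b\rceil$. The sum $\sum_{k=1}^{k_0}(-1)^{k-1}1[Y\ge k]$ is the parity of $\min(Y,k_0)$ and needs one layer of gates. Since $\E(-1)^Y=e^{-2\tau b}$ and ${\rm Prob}[Y>k_0]\le e^{-2\tau b}$, it is within $2e^{-2\tau b}$ of a fair bit in total variation. Use disjoint groups of $b=O(\log(n/\varepsilon))$ counts for the $n$ inputs, and realize three times the output of the circuit. For $N={\rm poly}(\text{size},\log(1/\varepsilon))$, the probability $\Pi_1$ is within $\varepsilon/2$ of the acceptance probability.
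\end{proof}

Monte-Carlo resampling attains $a=2$. Part 2 shows that a smaller exponent on Gaussian designs would also improve on sampling for all such circuits. It is a reduction, and does not prove that the exponent two is optimal.

\section{Conclusion}

In this study, we showed that a design-dependent response can make the resampled LASSO evaluate constant-depth threshold networks on Gaussian designs, and fixed-degree polynomials on random DCT designs. The main idea is to use the choice of the signal to select useful couplings from a random matrix. Consequently, a coordinatewise exactness theorem for rVAMP on these ensembles must restrict the response. Unless \#P is tractable, no refinement of rVAMP can converge exponentially fast to the exact selection probabilities for all responses. Our examples use a few noise entries that are large relative to the penalty. Open questions include whether the hardness persists with uniformly bounded data, and whether random DCT designs also support networks of every fixed depth.

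\end{document}
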